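\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\tA}{\widetilde{\bfA}}
\newcommand{\tB}{\widetilde{\bfB}}
\newcommand{\hA}{\widehat{\bfA}}
\newcommand{\hB}{\widehat{\bfB}}

\begin{document}

\title{Fully Private Grouped Matrix Multiplication\\ by Polynomial Interpolation Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fully private grouped matrix multiplication (FPGMM), a master retrieves a set $\calS$ of products between two matrix libraries held by $N$ workers, while hiding $\calS$ and its size from any $T$ of them. Suppose that each product is cut into $mn$ equal blocks, that $r$ divides $mn$, and that the field has at least $|\calS|mn+N$ elements. Tauz and Dolecek showed that any $(1+1/r)|\calS|mn+2T-1$ responses then suffice, with each worker multiplying $r$ pairs of blocks. We give a short proof of their theorem, with the same field size and costs, that uses only polynomial interpolation. The left factors are interpolated on all of the requested block products, and the right factors only on their own group. The recovery threshold is then a sum of two degrees, and privacy is a counting argument.
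\end{abstract}

\section{Introduction and Motivation}

When large matrix products are outsourced to many workers, some workers may fail to answer, and others may try to learn what is being computed. Coded computation addresses both concerns. In \emph{fully private matrix multiplication} (FPMM) \cite{yu2020,kim2020,zhuli}, the workers hold two libraries, and a master obtains the product of one matrix from each without disclosing either index, in the spirit of private information retrieval (PIR) \cite{chor}. Tauz and Dolecek \cite{td} introduced \emph{fully private grouped matrix multiplication} (FPGMM), in which the master asks for several products and must also conceal how many. Their main theorem gives a trade-off between download and computation for this problem.

The proof in \cite{td} is built on Cross-Subspace Alignment (CSA) codes \cite{csa}. It expands products of rational functions, separates poles from interference by partial fractions, and decodes with a lemma on rational interpolation. Privacy is established by an entropy calculation in an appendix. We know of no later proof of the theorem. The closest polynomial constructions are grouping Lagrange encoding \cite{zhutang} and generalized Lagrange coded computing (GLCC) \cite{glcc}, which extend Lagrange coded computing \cite{lcc} and protect data rather than indices. GLCC reaches the same recovery threshold by weighting each group with a polynomial that cancels interference between groups. CSA schemes for PIR have also been recast in terms of Reed--Solomon codes \cite{mkh}.

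In this paper, we prove the theorem of \cite{td} without rational functions, cancellation weights, or explicit masking terms. Each query symbol is a value of a random polynomial that is specified only by a degree bound and a list of zeros and ones. The key step is to prescribe these values on \emph{different sets} for the two factors. The worker outputs then lie on one polynomial whose values are exactly the desired products.

Several ingredients are due to others. The grouping is from \cite{csa,zhutang,glcc}, and the workers' computation and the choice of a number of groups independent of the request are from \cite{td}. Random polynomials with prescribed values are the packed form \cite{fy} of Shamir's secret sharing \cite{shamir}. They were used to select several records in PIR by Henry, Huang, and Goldberg \cite{hhg}, and Lagrange-coded queries for FPMM appear in \cite{zhuli}. Our contribution is the simpler proof. The code itself agrees with that of \cite{td} up to rescaling (Remark~\ref{rem:csa}).

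Section~\ref{sec:model} gives the model and the one lemma we need, and Section~\ref{sec:example} works through an example. The theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:scheme}. Section~\ref{sec:conclusion} concludes.

\textit{Notation:} We write $[N]=\{1,\dots,N\}$ and $x_{\calT}=(x_g)_{g\in\calT}$. The indicator $\mathbf{1}\{E\}$ is $1$ if $E$ holds and $0$ otherwise. The degree of a matrix of polynomials is the largest degree of its entries.

\section{System Model and Preliminaries}\label{sec:model}

We use the model of \cite{td}. Each of $N$ workers holds the matrices $\bfA_1,\dots,\bfA_{L_A}$ and $\bfB_1,\dots,\bfB_{L_B}$ in $\F^{\alpha\times\alpha}$. The master's request is a random non-empty set $\calS\subseteq[L_A]\times[L_B]$, independent of the libraries, and its goal is to learn $\bfA_i\bfB_j$ for all $(i,j)\in\calS$. In \cite{td} the request is uniformly distributed, but its distribution will play no role here.

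From $\calS$ and fresh private randomness, the master forms a query $\bfq_g$ for each worker $g\in[N]$. The worker computes an output $\bfU_g$ from $\bfq_g$ and the libraries, and the master decodes from the outputs that arrive. The scheme is \emph{$T$-private} if
\begin{equation}\label{eq:privacy}
I\bigl(\calS;\bfq_{\calT},\bfA_{[L_A]},\bfB_{[L_B]}\bigr)=0
\end{equation}
for every $\calT\subseteq[N]$ with $|\calT|\le T$. Performance is measured by three quantities:
\begin{itemize}
\item \textit{Recovery Threshold $R$:} any $R$ outputs determine the requested products.
\item \textit{Normalized Download Cost (NDC) $D$:} the number of symbols in $R$ outputs, divided by $|\calS|\alpha^2$.
\item \textit{Normalized Computational Complexity (NCC) $C$:} the number of field operations at a worker, divided by $|\calS|\alpha^3$.
\end{itemize}
As in \cite{td}, the matrices are taken to be large, so the size of the queries is ignored and the NCC refers to the leading order in $\alpha$. A bound that includes all terms is given in \eqref{eq:cost}.

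Recall that arbitrary values at $d$ distinct points are taken by exactly one polynomial of degree less than $d$. This fact gives decoding directly, and it gives privacy through the following standard observation.

\begin{lemma}\label{lem:uniform}
Let $P,X\subseteq\F$ be disjoint, with $|X|\le T$. Choose $p$ uniformly among the polynomials over $\F$ of degree less than $|P|+T$ that take prescribed values on $P$. Then $(p(x))_{x\in X}$ is uniform on $\F^{X}$.
\end{lemma}

\begin{IEEEproof}
On polynomials of degree less than $|P|+T$, evaluation at the points of $P\cup X$ is a linear map, and it is onto by interpolation. Its fibers therefore have equal, nonzero size. Hence every choice of values on $X$ is taken by equally many of the candidates for $p$.
\end{IEEEproof}

\section{Illustrative Example and Discussion}\label{sec:example}

Let $L_A=L_B=2$, $T=1$, and $\calS=\{(1,1),(2,2)\}$. Cut each $\bfB_j$ into two halves $[\bfB_{j,1}\;\bfB_{j,2}]$, so that four block products are needed. Label them by distinct field elements $f_1,\dots,f_4$, grouped as $\{f_1,f_2\}$ and $\{f_3,f_4\}$. The master arranges for four matrix polynomials to have the following values, where $*$ marks a value that is not prescribed.
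\[
\begin{array}{c|cccc|c}
x & f_1 & f_2 & f_3 & f_4 & \text{degree}\\ \hline
\hA_1(x) & \bfA_1 & \bfA_2 & 0 & 0 & \le 4\\
\hB_1(x) & \bfB_{1,1} & \bfB_{2,1} & * & * & \le 2\\
\hA_2(x) & 0 & 0 & \bfA_1 & \bfA_2 & \le 4\\
\hB_2(x) & * & * & \bfB_{1,2} & \bfB_{2,2} & \le 2
\end{array}
\]
It can do so without knowing the libraries. For instance, $\hA_1(x)=a_{1,1}(x)\bfA_1+a_{2,1}(x)\bfA_2$, where $a_{1,1}$ and $a_{2,1}$ are random polynomials of degree at most $4$ with values $(1,0,0,0)$ and $(0,1,0,0)$ at the labels. A worker is sent the values of all such scalar polynomials at one further point. Each polynomial has one spare degree of freedom, so these values are uniform.

The worker returns the value of $\hA_1\hB_1+\hA_2\hB_2$ at its point. Every $*$ is multiplied by a zero, so this polynomial takes the four desired products as its values at the labels. Its degree is at most $6$, which gives $R=7$ and $D=7/4$.

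The asymmetry is what matters. Zeros in one factor are enough to separate the groups, and this leaves the other factor free to have low degree. Prescribing the starred values too would raise the threshold to $9$.

\section{Main Result}\label{sec:main}

The statement below is Theorem~1 of \cite{td}.

\begin{theorem}\label{thm:main}
Fix positive integers $m,n,r$ with $m\mid\alpha$, $n\mid\alpha$, and $r\mid mn$, and suppose that $q\ge|\calS|mn+N$. There is a $T$-private FPGMM scheme for $N$ workers with
\begin{align}
R&=\frac{r+1}{r}\,|\calS|mn+2T-1,\\
D&=\frac{R}{|\calS|mn}=\frac{r+1}{r}+\frac{2T-1}{|\calS|mn},\\
C&=\mathcal{O}\!\left(\frac{r}{|\calS|mn}\right),
\end{align}
where $C$ is taken to leading order in $\alpha$. The number of groups $r$ reveals nothing about $\calS$.
\end{theorem}

The following remarks are not used in the proof. They use the notation $K$, $\delta$, $\cq_k$, $a_{i,k}$, $b_{j,k}$ of Section~\ref{sec:scheme}.

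\begin{remark}\label{rem:csa}
Let $\omega_k(x)=\prod_{f\in\cq_k}(x-f)$ and $\omega=\omega_1\cdots\omega_r$. Multiply the left encoding functions of \cite{td} by $\omega/\omega_k$ and the right ones by $\omega_k$. The results satisfy \eqref{eq:a} and \eqref{eq:b} below, except that each prescribed $1$ becomes the nonzero constant $\omega'(f)$ or $\omega_k'(f)$, respectively. So the two schemes differ only by rescaling. Describing the code by its values makes the product expansion, the partial fractions, and rational interpolation unnecessary.
\end{remark}

\begin{remark}
A second route to Theorem~\ref{thm:main} would be to apply GLCC \cite{glcc} to the queries. That construction encodes both factors of group $k$ with degree $\delta+T-1$, multiplies their product by $\omega/\omega_k$, and divides out a nonzero constant when decoding. It places its masks at auxiliary points, using $K+rT+N$ field elements as written, and proves privacy by inverting a generalized Cauchy matrix. Our proof has none of these steps. The factor $\omega/\omega_k$ does divide $a_{i,k}$, but it never has to be written down, since Lemma~\ref{lem:uniform} treats prescribed zeros like any other values.
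\end{remark}

\begin{remark}
The condition $r\mid mn$ serves only to make the groups equal. For any positive $r$, take groups of size at most $\lceil K/r\rceil$ and replace $\delta$ by $|\cq_k|$ in \eqref{eq:b}. The same proof gives $R=K+\lceil K/r\rceil+2T-1$.
\end{remark}

\section{Achievable Scheme: Proof of Theorem~\ref{thm:main}}\label{sec:scheme}

Put $K=|\calS|mn$ and $\delta=K/r$, so that $R=K+\delta+2T-1$.

\subsection{General Scheme}

\subsubsection{Encoding Phase}
Cut each $\bfA_i$ into $m$ equal row blocks and each $\bfB_j$ into $n$ equal column blocks. List the blocks of the two libraries as $\tA_i$, $i\in[mL_A]$, and $\tB_j$, $j\in[nL_B]$. The requested matrices consist of $K$ products of blocks.

Since $q\ge K+N$, the master can pick a set $\cq\subseteq\F$ of size $K$ and distinct points $x_1,\dots,x_N$ outside $\cq$. It labels the $K$ block products by the elements of $\cq$, writing $\tA_{i(f)}\tB_{j(f)}$ for the one labeled $f$. It also splits $\cq$ into groups $\cq_1,\dots,\cq_r$ of size $\delta$.

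For all $i\in[mL_A]$, $j\in[nL_B]$, and $k\in[r]$, the master draws polynomials $a_{i,k}$ and $b_{j,k}$, independently and uniformly subject to
\begin{gather}
\begin{gathered}
\deg a_{i,k}<K+T,\\
a_{i,k}(f)=\mathbf{1}\{f\in\cq_k,\ i(f)=i\}\quad\text{for } f\in\cq,
\end{gathered}\label{eq:a}\\[1ex]
\begin{gathered}
\deg b_{j,k}<\delta+T,\\
b_{j,k}(f)=\mathbf{1}\{j(f)=j\}\quad\text{for } f\in\cq_k.
\end{gathered}\label{eq:b}
\end{gather}
The query $\bfq_g$ consists of $m,n,r$ and the values of all these polynomials at $x_g$.

\subsubsection{Query and Computation}
Define
\begin{gather*}
\hA_k(x)=\sum_i a_{i,k}(x)\tA_i,\qquad
\hB_k(x)=\sum_j b_{j,k}(x)\tB_j,\\
\bfU(x)=\sum_{k=1}^r\hA_k(x)\hB_k(x).
\end{gather*}
Worker $g$ computes $\bfU_g=\bfU(x_g)$ from its query and the libraries, and returns it.

\subsubsection{Reconstruction}
We have
\[
\deg\bfU\le(K+T-1)+(\delta+T-1)=R-1,
\]
so the master can interpolate $\bfU(x)$ from any $R$ outputs. Let $f\in\cq_k$. By \eqref{eq:a}, $\hA_k(f)=\tA_{i(f)}$ and $\hA_l(f)=0$ for $l\ne k$. By \eqref{eq:b}, $\hB_k(f)=\tB_{j(f)}$. Therefore
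\[
\bfU(f)=\tA_{i(f)}\tB_{j(f)},
\]
and evaluating $\bfU$ on $\cq$ yields every requested block.

\subsection{Privacy}

Let $|\calT|\le T$, and condition on $\calS$ and the libraries. Apply Lemma~\ref{lem:uniform} with $X=\{x_g:g\in\calT\}$, taking $P=\cq$ for each $a_{i,k}$ and $P=\cq_k$ for each $b_{j,k}$. Since the polynomials are independent, $\bfq_{\calT}$ consists of the constants $m,n,r$ and $r(mL_A+nL_B)|\calT|$ independent uniform field elements. This distribution is the same for every request, of any size, and for all libraries. Thus $\bfq_{\calT}$, $\calS$, and the pair of libraries are mutually independent, which proves \eqref{eq:privacy}.\footnote{If the condition on $q$ holds only for some requests, the master can send uniform queries for the others. Then \eqref{eq:privacy} still holds, and the requests that meet the condition are recovered as above.} In particular, the constant $r$ carries no information about $\calS$.

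\subsection{System Complexities and Decoding Complexity}

An output has $\alpha^2/(mn)$ symbols, so $D=R/(|\calS|mn)$. A worker forms its $2r$ linear combinations in at most $2r(L_A+L_B)\alpha^2$ operations. Each entry of $\bfU_g$ is then an inner product of length $r\alpha$, for at most $2r\alpha^3/(mn)$ further operations. Hence
\begin{equation}\label{eq:cost}
C\le\frac{2r}{|\calS|mn}\left(1+\frac{mn(L_A+L_B)}{\alpha}\right),
\end{equation}
which is $\mathcal{O}(r/(|\calS|mn))$ to leading order in $\alpha$. The workers apply the same function to their queries as in \cite{td}, so the lower-order costs of the two schemes also coincide. This proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

Decoding takes one interpolation and one multipoint evaluation per entry of $\bfU$. For degree less than $R$ and at most $R$ points, each costs $\mathcal{O}(R\log^2R\log\log R)$ field operations \cite[Ch.~10]{vzgg}. The total is $\mathcal{O}(\frac{\alpha^2}{mn}R\log^2R\log\log R)$, as in \cite{td}.

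\section{Conclusion}\label{sec:conclusion}

We have derived the FPGMM theorem of Tauz and Dolecek, with its original field size and costs, from polynomial interpolation. Once the two factors are prescribed on different sets, the same elementary fact constructs the queries, hides the request, and decodes the outputs. We have not addressed whether the resulting trade-off is optimal.

\begin{thebibliography}{99}

\bibitem{yu2020}
Q.~Yu and A.~S. Avestimehr, ``Entangled polynomial codes for secure, private, and batch distributed matrix multiplication: Breaking the `cubic' barrier,'' in \emph{Proc. IEEE ISIT}, pp.~245--250, 2020.

\bibitem{kim2020}
M.~Kim, H.~Yang, and J.~Lee, ``Fully private coded matrix multiplication from colluding workers,'' \emph{IEEE Commun. Lett.}, vol.~25, pp.~730--733, 2021.

\bibitem{zhuli}
J.~Zhu and S.~Li, ``A systematic approach towards efficient private matrix multiplication,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~3, pp.~257--274, 2022.

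\bibitem{chor}
B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, pp.~965--981, 1998.

\bibitem{td}
L.~Tauz and L.~Dolecek, ``Fully private grouped matrix multiplication with colluding workers,'' arXiv:2305.07983, 2023.

\bibitem{csa}
Z.~Jia and S.~A. Jafar, ``Cross subspace alignment codes for coded distributed batch computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, pp.~2821--2846, 2021.

\bibitem{zhutang}
J.~Zhu and X.~Tang, ``Secure batch matrix multiplication from grouping Lagrange encoding,'' \emph{IEEE Commun. Lett.}, vol.~25, pp.~1119--1123, 2021.

\bibitem{glcc}
J.~Zhu, H.~Tang, S.~Li, and Y.~Chang, ``Generalized Lagrange coded computing: A flexible computation-communication tradeoff for resilient, secure, and private computation,'' arXiv:2204.11168, 2022.

\bibitem{lcc}
Q.~Yu, S.~Li, N.~Raviv, S.~M.~M. Kalan, M.~Soltanolkotabi, and A.~S. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{Proc. AISTATS}, pp.~1215--1225, 2019.

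\bibitem{mkh}
O.~Makkonen, D.~Karpuk, and C.~Hollanti, ``Secret sharing for secure and private information retrieval: A construction using algebraic geometry codes,'' arXiv:2408.00542, 2024.

\bibitem{fy}
M.~Franklin and M.~Yung, ``Communication complexity of secure computation,'' in \emph{Proc. ACM STOC}, pp.~699--710, 1992.

\bibitem{shamir}
A.~Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol.~22, pp.~612--613, 1979.

\bibitem{hhg}
R.~Henry, Y.~Huang, and I.~Goldberg, ``One (block) size fits all: PIR and SPIR with variable-length records via multi-block queries,'' in \emph{Proc. NDSS}, 2013.

\bibitem{vzgg}
J.~von zur Gathen and J.~Gerhard, \emph{Modern Computer Algebra}, 3rd~ed. Cambridge University Press, 2013.

\end{thebibliography}

\end{document}
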